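# The Error Profile of Optimal ReLU Approximation in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** ReLU networks of width $O(N)$, depth $O(L)$, and bounded parameters approximate the Hölder ball on $[0,1]^D$ at the optimal rate $(N^2L^2\log N)^{-s/D}$, with a prefactor polynomial in $D$. We show how far this prefactor can be reduced. Write $s=m+\theta$ with $m$ an integer and $0<\theta\le1$. A single network attains the prefactor $\min\{p,D\}^{a+\theta}D^{-\theta}$ in all $L_p$ norms at once, where $a=0$ for $s\le1$ and $a=\max\{1,m/2\}$ otherwise. We prove matching lower bounds for every fixed $p\in[1,\infty]$, and uniformly in $p$ when $s\le1$. In the remaining cases the bounds differ by at most a power of $\log(eD/p)$. The optimal prefactor is thus $D^a$ in the uniform norm, but decays like $D^{-\theta}$ for every finite $p$. Least squares inherits these prefactors, with $p$ the logarithm of a bound on the design density.

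## 1 Introduction

For fixed dimension, the rate at which bounded-weight ReLU networks approximate Hölder functions is settled. Following Yarotsky (2018), Lu et al. (2021), Shen et al. (2022), and Ou and Bölcskei (2024), Nagler (2026) proved that width $AN$, depth $AL$, and parameters bounded by one give uniform error at most
$$C\epsilon_{N,L},\qquad \epsilon_{N,L}=(N^2L^2\log N)^{-s/D}.$$
The rate is optimal, and $A$ and $C$ grow only polynomially in $D$.

This article asks how small $C$ can be. In high dimension, $C$ matters far more than $A$. A polynomial factor in width or depth changes $\epsilon_{N,L}$ by a bounded factor, whereas offsetting a factor $D^\gamma$ in the error takes $D^{\gamma D/s}$ times the capacity. We also ask on how much of the cube the largest errors must occur. Both questions concern the $L_p$ error, with constants independent of $p$ and $D$.

Table 1 lists earlier prefactors. Those works give no matching lower bound in $D$, but sharp dimension dependence is known in related problems. Krieg (2019) found the prefactor $D^{r/2}$ for uniform recovery of $C^r$ functions from samples when $r$ is even. Kühn et al. (2014) found negative powers of $D$ for periodic Sobolev Hilbert spaces. For the Lipschitz class considered here, Austin (2016) showed that every function is close in $L_1$, but not uniformly, to a function of boundedly many variables.

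| Reference | Smoothness | Norm | Prefactor |
|---|---|---|---|
| Lu et al. (2021) | integer $s$ | $L_\infty$ | $(s+1)^D$ |
| Shen et al. (2022) | $s\le1$ | $L_\infty$ | $D^{1/2}$ |
| Jiao et al. (2023) | $s>0$ | $L_\infty$ | $D^{m+\max\{s,1\}/2}$ |
| Nagler (2026) | $s>0$ | $L_\infty$ | polynomial, at least $D^m$ |
| Present work | $s>0$ | $L_\infty$ | $D^a$, sharp |
| Present work | $s>0$ | $L_p$, fixed $p<\infty$ | $D^{-\theta}$, sharp |
| Present work | $s>0$ | all $L_p$ at once | $\min\{p,D\}^{a+\theta}D^{-\theta}$ |

*Table 1: Dependence of the error on the dimension. The first three works use weaker smoothness norms and hence treat larger balls.*

*Main results.* We construct one network that attains the last line of Table 1. Its error is at most of order $k^{a+\theta}D^{-\theta}\epsilon_{N,L}$ outside a set of volume $e^{-k}$, for all $1\le k\le D$, and at most of order $D^a\epsilon_{N,L}$ everywhere. For example, networks of size $2^{O(D)}$ approximate Lipschitz functions with $L_p$ error $O(p/D)$, and this is optimal for all $p\le D$. Uniform error $O(1/D)$ requires capacity $(cD)^D$.

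Local Taylor polynomials cannot produce this gain. Already for $f(x)=x_1$, piecewise constants on a grid of mesh $1/K$ have $L_1$ error of order $1/K$. Our main new ingredient is a decoder that corrects its own errors by repeated votes among randomly perturbed inputs. Each round halves the volume of the error set and loses only $O(1/(DK))$ in accuracy.

*Outline.* Section 2 fixes notation, and Section 3 states the results. Section 4 explains the construction, and Section 5 lists what remains open. The appendices contain the proofs.

## 2 Setup and Notation

Write $s=m+\theta$ with $m=\lceil s\rceil-1$. Vector norms are denoted $|\cdot|_1$ and $|\cdot|_\infty$, Lebesgue measure is $|\cdot|$, and $\|\cdot\|_p$ is the $L_p$ norm on the unit cube, with $\|\cdot\|_\infty$ the supremum. Put
$$[g]_\theta=\sup_{x\ne y}\frac{|g(x)-g(y)|}{|x-y|_\infty^\theta}.$$
Lipschitz constants also refer to $|\cdot|_\infty$, so a 1-Lipschitz function satisfies $|\nabla g|_1\le1$ almost everywhere. The map $\operatorname{clip}$ is the projection of $\mathbb R$ onto $[-1,1]$.

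**Definition 2.1 (Hölder ball).** $\mathcal H=\mathcal H_1^s([0,1]^D)$ is the set of $f\in C^m$ with $\|\partial^\alpha f\|_\infty\le1$ for $|\alpha|_1\le m$ and $[\partial^\alpha f]_\theta\le1$ for $|\alpha|_1=m$.

**Definition 2.2 (Networks).** $\mathcal F(N,L,B)$ is the class of fully connected ReLU networks with $L\ge1$ hidden layers, width at most $N\ge2$, and parameters in $[-B,B]$. Its *resolution* is $\nu_{N,L}=(N^2L^2\log N)^{1/D}$, so that $\epsilon_{N,L}=\nu_{N,L}^{-s}$.

Both classes are those of Nagler (2026). Unless stated otherwise, all constants depend **only on $s$**, including those in $\lesssim$, $\asymp$, $O(\cdot)$, and $\operatorname{poly}(D)$.

## 3 Main Results

Let $a=0$ if $m=0$ and $a=\max\{1,m/2\}$ otherwise. For $1\le p\le\infty$, define
$$\bar p=\min\{p,D\},\qquad \Gamma_p=\bar p^{\,a+\theta}D^{-\theta},\qquad
p_*=\begin{cases}\bar p,&s\le1,\\ \max\{1,\ \bar p/\log(eD/\bar p)\},&s>1.\end{cases}$$
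Set $\kappa=1$ if $s\le2$ and $\kappa=\sqrt D$ if $s>2$.

### 3.1 Optimal Approximation

**Theorem 3.1 (Approximation).** *There are constants $C_0,C$ and an integer $A\le\operatorname{poly}(D)$ with the following property. If $\nu_{N,L}\ge C_0\kappa$, then for every $f\in\mathcal H$ there is $\phi\in\mathcal F(AN,AL,1)$ such that*
$$\|f-\phi\|_p\le C\,\Gamma_p\,\epsilon_{N,L}\qquad\text{for all }1\le p\le\infty.$$

The condition concerns only the total capacity, so either $N$ or $L$ may stay bounded. For $s>2$ and large $D$, it holds whenever the Taylor bound $D^m\epsilon_{N,L}$ is below one.

**Theorem 3.2 (Lower bound).** *For $b\ge0$ there is $c=c(s,b)>0$ such that, whenever $\nu_{N,L}\ge\kappa$ and $1\le p\le\infty$,*
$$\sup_{f\in\mathcal H}\ \inf_{\phi\in\mathcal F(N,L,N^b)}\|f-\phi\|_p\ge c\min\{1,\Gamma_{p_*}\epsilon_{N,L}\}.$$

Since $\epsilon_{AN,AL}\asymp\epsilon_{N,L}$, the prefactors match for $s\le1$ and all $p$. For $s>1$ they match when $p$ is bounded or $p\gtrsim D$. In between they differ by at most $\log^{a+\theta}(eD/p)$, a gap that we do not close. The lower bound uses only metric entropy, so it also applies to every other class of comparable entropy.

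### 3.2 Statistical Consequence

Let $Y_i=f_0(X_i)+\xi_i$ for $i=1,\dots,n$, with independent $X_i\sim\mu$ and independent standard normal noise. Put $r_n=n^{-s/(2s+D)}$. Let $\mathcal P_p$ be the set of designs on the cube with density at most $e^p$, and let $\mathcal P_\infty$ contain all designs.

**Theorem 3.3 (Regression).** *Suppose $n^{1/(2s+D)}\ge4C_0\kappa$, and choose $N,L$ with $\frac14\le\nu_{N,L}\,n^{-1/(2s+D)}\le\frac12$. Let $\hat f_n$ be a least squares estimator over $\operatorname{clip}\circ\,\mathcal F(AN,AL,1)$. For every $1\le p\le\infty$ and $\mu\in\mathcal P_p$,*
$$\sup_{f_0\in\mathcal H}\mathbb E\|\hat f_n-f_0\|_{L_2(\mu)}^2\lesssim\Gamma_p^2r_n^2.$$
*Conversely, for some $\mu\in\mathcal P_p$, every estimator has worst-case risk $\gtrsim\min\{1,\Gamma_{p_*}^2r_n^2\}$. For $p=1$ the uniform design has this property.*

The estimator does not depend on $p$. As the design is allowed to concentrate, the prefactor of its risk bound moves from $D^{-2\theta}$ to $D^{2a}$.

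## 4 Construction and Proof Ideas

We start from a Taylor network and approximate its remainder on each grid cell. A factor $2^{O(D)}$ in network size changes $\epsilon_{N,L}$ only by a constant. The correction may therefore use $2^{O(D)}$ table lookups per input.

### 4.1 Formulas over Tables

**Definition 4.1.** Fix an integer $R\ge2$. A *table* is a function of $(\pi_1(x_1),\dots,\pi_D(x_D))$, where $\pi_i$ is an arbitrary map with $n_i$ values and $\prod_in_i\le R$. A *formula* of depth $0$ is a $\pm1$-valued table. A formula of depth $d+1$ is the majority of three formulas of depth $d$.

A Borel function belongs to $\mathcal M_d$ if, on every finite set, it is a convex combination of formulas of depth $d$. A function is *$K$-cheap* if it lies in $W\mathcal M_d$ with
$$W=2^{O(D)},\qquad d=O(D),\qquad R=2^{O(D)}K^D.$$

Thus a member of $\mathcal M_d$ is the mean of a random formula. Perturbing its input coordinates independently costs no depth.

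### 4.2 Self-Correction

**Proposition 4.1 (Smoothness at most one).** *Let $K\lesssim\sqrt D$ be a positive integer, $[v]_\theta\le1$, and $\|v\|_\infty\le2^{O(D)}$. There is a $K$-cheap $\hat v$ with*
$$\|v-\hat v\|_p\lesssim\Big(\frac{\bar p}{DK}\Big)^\theta\qquad\text{for all }1\le p\le\infty.$$

We use a perturbation $Z$ that moves about one coordinate at each scale $2^{-j}/K$. Averaging over $Z$ damps everything outside a sparse grid space, whose elements are cheap. Yet a 1-Lipschitz function changes by only $1/(DK)$ on average, because $|\nabla v|_1\le1$.

An obstacle problem turns this average statement into a pointwise one. It gives envelopes $v^-\le v\le v^+$ whose level sets are nearly stable under the perturbation at every point. A classifier for these level sets can then be improved by voting. The vote removes the oscillating part of its error, and a stored sparse grid term removes the rest. The idea of correcting values by a vote among neighbors comes from work of Gopalan et al. (2016) on Boolean functions of low sensitivity.

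### 4.3 Higher Smoothness

Let $\mathcal U$ be the set of $u\in C^m([0,1]^D)$ whose derivatives up to order $m$ are bounded by $2^{O(D)}$ and which satisfy $[\partial^\alpha u]_\theta\le1$ for $|\alpha|_1=m$. For $k\in\{1,\dots,D,\infty\}$, put $K_k=2$ if $m\le1$. Otherwise, let $K_k$ be the least power of two above $C_*\sqrt{\bar k}$, for a sufficiently large constant $C_*$.

**Proposition 4.2 (Local approximation).** *For $u\in\mathcal U$ and $K=K_k$, there is a $K$-cheap $g$ with $|u-g|\lesssim\Gamma_kK^{-s}$ outside a set of volume at most $2^{-k}$. For $k=\infty$, the bound holds everywhere.*

We apply Proposition 4.1 to the derivatives $\partial_i^mu$ and recover $u$ by a linear iteration. For $m\ge2$ the iteration is diffusive. Its $k$ steps have length scale $\sqrt k/K$, which explains the exponent $m/2$.

### 4.4 From Formulas to Networks

**Proposition 4.3 (One network for each tail level).** *Under the assumptions of Theorem 3.1, for each $k\in\{1,\dots,D,\infty\}$ there is $\phi_k\in\mathcal F(A'N,A'L,1)$, with $A'\le\operatorname{poly}(D)$, such that $|f-\phi_k|\lesssim\Gamma_k\epsilon_{N,L}$ outside a set of volume at most $2^{1-k}$. For $k=\infty$, the bound holds everywhere.*

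The lookups run in parallel in a wide network and in sequence in a narrow one. Nested clipping, as in the method of Lepskii (1991), merges the $\phi_k$ into the network of Theorem 3.1.

### 4.5 A Packing for the Lower Bounds

**Proposition 4.4 (Packing).** *Let $1\le p\le D$ and $K\ge C\kappa$, with $C$ sufficiently large. There are $H\asymp\min\{1,\Gamma_{p_*}K^{-s}\}$, a set $G$ with $|G|\ge e^{-7p}$, and at least $\exp((K/C)^D)$ functions in $\mathcal H$ with values in $[0,H]$, any two of which differ by at least $H/4$ on at least a quarter of $G$.*

Radial bumps as in Krieg (2019) cover an exponentially small volume when their supports are disjoint. We instead use overlapping bumps at random centers, in the spirit of Kindler et al. (2008). Smoothing their overlaps is the source of the logarithm in $p_*$.

## 5 Discussion

Two questions remain. The first is the logarithmic gap for $s>1$ and $1\ll p\ll D$, where we do not know which bound is sharp. The second concerns networks of size $2^{o(D)}$. The theorem of Austin (2016) shows that their $L_p$ error can still be small when $s\le1$, but our results do not give its order.

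## Appendix A. Network and Formula Calculus

Call a network *$(N,L)$-small* if it belongs to $\mathcal F(AN,AL,1)$ with $A\le\operatorname{poly}(D)$. We use the following results of Nagler (2026), with parameters reduced to magnitude one by Lemma A.2 there.

- **(N1)** Theorem 3.1: every $f\in\mathcal H$ is uniformly within $\operatorname{poly}(D)\epsilon_{N,L}$ of a small network.
- **(N2)** Proposition 4.6: small networks approximate monomials of degree at most $m+1$ on $[0,1]^{D+1}$ with error $O(N^{-L})$.
- **(N3)** Proposition 4.7: let $J'$ be a product of two integers at most $N^2L$, and let $J'^{-r}\le\delta\le1/(3J')$ for a fixed $r$. A small network computes $S(x)=\min\{\lfloor J'x\rfloor,J'-1\}/J'$ on $[0,1]$ outside the strips $(l/J'-\delta,l/J')$, $0<l<J'$.
- **(N4)** Proposition 4.8: let $\delta\le1/((2D+1)J')$. If a small network is within $\varepsilon$ of $f$ wherever no coordinate lies in a strip, another small network is within $\varepsilon+\omega_f(D\delta)$ of $f$ everywhere. Here $\omega_f$ is the modulus of continuity.
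- **(N5)** Appendix A: small networks are closed under $\operatorname{poly}(D)$ compositions, parallelizations, sums, and clippings, and under multiplication by constants up to $N^{\operatorname{poly}(D)L}$.

A *product Markov operator* moves each coordinate independently according to a Markov kernel on $[0,1]$.

**Lemma A.1 (Formula calculus).**

1. *The classes $\mathcal M_d$ increase with $d$. They are closed under negation, averages of jointly Borel families, and product Markov operators. Every Borel table with values in $[-1,1]$ lies in $\mathcal M_0$.*
2. *A signed kernel of total variation at most one, acting on one coordinate, maps $\mathcal M_d$ into $\mathcal M_{d+2}$.*
3. *For $W,\varepsilon>0$, there is a polynomial $\Psi$ with $|\Psi(t)-\operatorname{clip}(Wt)|\le\varepsilon$ on $[-1,1]$ such that $\Psi\circ\mathcal M_d\subset\mathcal M_{d+O(\log(2+W/\varepsilon))}$.*

*Proof.* Majority is idempotent and odd, and with one constant input it gives AND and OR. On a finite set, the convex hull of the formulas is a polytope, so it is closed under averages. A table $\psi$ with values in $[-1,1]$ is the mean of $\operatorname{sign}(\psi-U)$, with $U$ uniform on $[-1,1]$.

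For a product Markov operator and a finite set, draw an independent successor $\Phi_i(t)$ for each coordinate $i$ and each value $t$ that occurs in it. Precomposition with $(\Phi_1,\dots,\Phi_D)$ preserves tables, and averaging proves part 1.

For part 2, draw a successor together with a sign $\chi(t)$ so that their mean action is the given kernel. Multiplication by the table $\chi(x_i)$ takes two levels of AND and OR.

For part 3, write $g=\mathbb EF$ on a finite set, and let $\bar F$ be the mean of $q=\lceil(W/\varepsilon)^2\rceil$ independent copies of $F$. Then $\mathbb E\operatorname{clip}(W\bar F)$ is a Bernstein polynomial in $g$, within $W/\sqrt q$ of $\operatorname{clip}(Wg)$. It equals $\mathbb E\operatorname{sign}(W\bar F-U)$. Unweighted threshold functions of $q$ bits have AND/OR formulas of depth $O(\log(2q))$ (Valiant, 1984). ∎

We next recall the sparse grids of Smolyak (1963). In each coordinate, take nested partitions into $K2^j$ intervals or circular arcs, $j\ge0$, with mesh tending to zero. Let $E_i^j$ average over the level-$j$ cells in coordinate $i$, and put $E_i^{-1}=0$. The operators $\Delta_\ell=\prod_i(E_i^{\ell_i}-E_i^{\ell_i-1})$, $\ell\in\mathbb N_0^D$, are orthogonal projections that sum to the identity. Define
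$$\mathcal A=\sum_i\sum_{j\ge0}(I-E_i^j)=\sum_\ell|\ell|_1\Delta_\ell,\qquad P=\sum_{|\ell|_1\le64D}\Delta_\ell.$$
Comparing eigenvalues shows that
$$e^{-t\mathcal A}=\prod_i\sum_{j\ge0}(1-e^{-t})e^{-tj}E_i^j,\qquad t>0,\tag{A.1}$$
which is a product Markov operator.

**Lemma A.2 (Sparse grids are cheap).** *Let $r$ be bounded and Borel, and let $R\ge2^{64D}K^D$. Then $Pr\in2^{O(D)}\|r\|_\infty\mathcal M_0$. For $\varepsilon\ge2^{-O(D)}$, there is $\xi\in\|r\|_\infty\mathcal M_{O(D)}$ with $|r-\xi|\le|r-Pr|+\varepsilon\|r\|_\infty$.*

*Proof.* The sum defining $Pr$ has at most $2^{65D}$ terms, each a table bounded by $2^D\|r\|_\infty$. Clip $Pr$ to $[-\|r\|_\infty,\|r\|_\infty]$ using Lemma A.1(3). ∎

**Lemma A.3 (Merging).** *Fix $\gamma>0$ and put $\lambda_k=\lambda\bar k^\gamma$. Suppose $\|f-g_\infty\|_\infty\le\lambda_\infty$ and $|\{|f-g_k|>\lambda_k\}|\le3\cdot2^{-k}$ for all powers of two $k\le D$. Starting from $g_1$, clip successively to $[g_k-\lambda_k,g_k+\lambda_k]$ for these $k$ in increasing order, and finally for $k=\infty$. The result $h$ satisfies $\|f-h\|_p\le C_\gamma\lambda\bar p^\gamma$ for all $p$.*

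*Proof.* Clipping to an interval that contains $f(x)$ never increases the error at $x$, and it leaves an error no larger than the length of the interval. Hence $|f-h|\le2\lambda_\infty$ everywhere, and $|f-h|\le2\lambda_k$ outside volume $6\cdot2^{-k}$. For $p\le D$, summing over powers of two gives $\|f-h\|_p\le C_\gamma\lambda\sum_kk^\gamma2^{-k/p}\le C'_\gamma\lambda p^\gamma$. ∎

## Appendix B. Proofs of the Propositions in Section 4

### B.1 Proof of Proposition 4.1

Subtract a constant so that $|v|\le1$. We may work on the torus $(\mathbb R/\mathbb Z)^D$. Indeed, precompose $v/2$ with $y\mapsto2\operatorname{dist}(y,\mathbb Z)$ in each coordinate. An approximant $g$ of this periodic function gives the approximant $2\mathbb Eg(\pm x_1/2,\dots,\pm x_D/2)$ of $v$, with independent uniform signs. This preserves cheapness, and by Jensen's inequality it at most doubles each $L_p$ error.

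*Step 1: The perturbation.* Use the uniform partitions shifted by a uniform random vector $\omega$. Write $P_\omega$ and $M_\omega=e^{-\mathcal A_\omega/D}$ for the associated operators, and put $M=\mathbb E_\omega M_\omega$.

By (A.1), $Mg(x)=\mathbb Eg(x+Z)$. The $Z_i$ are independent copies of $(U-U')/(K2^j)$, where $U,U'$ are uniform on $[0,1]$ and each value of $j$ has probability at most $1/D$. Thus
$$\mathbb E|Z_i|\le\frac1{DK}.\tag{B.1}$$
The eigenvalues $e^{-|\ell|_1/D}$ of $M_\omega$ and Jensen's inequality give
$$\|Mr-\mathbb E_\omega P_\omega M_\omega r\|_2\le e^{-64}\|r\|_2,\qquad
\|r-\mathbb E_\omega P_\omega r\|_2^2\le2\langle r,(I-M)r\rangle.\tag{B.2}$$
Put $\eta=24/(DK)$. In Steps 2 and 3, assume that $v$ is 1-Lipschitz.

*Step 2: Stable envelopes.* Define the quantile operator
$$\mathcal Qw(x)=\max\{t:\Pr(w(x+Z)\ge t)\ge3/4\}.$$
It is monotone and commutes with translations and with adding constants. It is therefore continuous in the uniform norm and preserves 1-Lipschitz functions.

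The iteration $w_0=v$, $w_{j+1}=\min\{v,\mathcal Qw_j+\eta\}$ decreases and is bounded below by $\min v$. It converges uniformly to a 1-Lipschitz function $v^-=\min\{v,\mathcal Qv^-+\eta\}$. Consequently,
$$\Pr\big(v^-(x+Z)\ge v^-(x)-\eta\big)\ge3/4\quad\text{for every }x.\tag{B.3}$$

Let $d=v-v^-$. Where $d(x)>0$, we have $\mathcal Qv^-(x)=v^-(x)-\eta$, so the event $v^-(x+Z)\le v^-(x)-\eta$ has probability at least $1/4$.

Fix $\lambda\ge0$ and put $S=\{d>\lambda\}$. If $d(x)>\lambda+\eta$ and this event occurs, then
$$\int_0^1\Big[\mathbf 1_S\big(|Z\cdot\nabla v^-|+|Z\cdot\nabla d|\big)\Big](x+tZ)\,dt\ge\eta$$
for almost every $(x,Z)$. To see this, note that either the segment stays in $S$ and $v^-$ drops by at least $\eta$ along it, or $d$ drops by at least $\eta$ before its first exit from $S$. Integrating over $(x,Z)$ and using (B.1) gives
$$\frac\eta4\,|\{d>\lambda+\eta\}|\le\frac1{DK}\int_S\big(|\nabla v^-|_1+|\nabla d|_1\big)\le\frac{3|S|}{DK}.$$
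Raising $\lambda$ by $\eta$ therefore at least halves the volume.

Applying the construction to $-v$ gives $v^+\ge v$, which satisfies the mirror image of (B.3). For integers $k\ge0$,
$$|\{|v-v^\pm|>k\eta\}|\le2^{-k}.\tag{B.4}$$

*Step 3: Voting.* Fix $t\in[-1,1]$ and define the disjoint sets
$$A_j=\{v^->t+j\eta\},\qquad B_j=\{v^+<t-j\eta\}.$$
We construct $g_0,\dots,g_D\in\mathcal M_{O(D)}$ whose error sets
$$E_j(t)=(A_j\cap\{g_j<0.9\})\cup(B_j\cap\{g_j>-0.9\})$$
shrink geometrically in volume.

Let $\psi=\operatorname{sign}(v-t)\in\{\pm1\}$. By Lemmas A.1 and A.2, we can take $g_0$ within $0.1$ of $\operatorname{clip}(2\mathbb E_\omega P_\omega\psi)$. Chebyshev's inequality and (B.2) give $|E_0(t)|\le8\,\mathbb E\|\psi-\psi(\cdot+Z)\|_1$. Hence
$$\int_{-1}^1|E_0(t)|\,dt\le16\,\mathbb E\|v-v(\cdot+Z)\|_1\le\frac{16}{DK}\le\eta.\tag{B.5}$$

Given $g_j$, change its values on $E_j(t)$ to $+1$ in $A_j$ and to $-1$ in $B_j$. Write the corrected function as $g_j+2r$, so that $|r|\le\mathbf 1_{E_j(t)}$. By (B.3),
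$$Mg_j+2Mr\ge\tfrac34\cdot0.9-\tfrac14=0.425\quad\text{on }A_{j+1},$$
and the mirror bound holds on $B_{j+1}$.

Put $\zeta=\mathbb E_\omega P_\omega M_\omega r$, and take $\xi\in\mathcal M_{O(D)}$ within $0.01$ of $\operatorname{clip}(\zeta)$. The depth of $\xi$ does not depend on $j$. By (B.2), $|Mr-\xi|\le0.06$ outside a set of volume at most $|E_j(t)|/2$. Off that set, $Mg_j+2\xi$ is at least $1/4$ on $A_{j+1}$ and at most $-1/4$ on $B_{j+1}$.

Now take $g_{j+1}$ within $0.1$ of $\operatorname{clip}(4(Mg_j+2\xi))$. Then $|E_{j+1}(t)|\le|E_j(t)|/2$. By Lemma A.1, the depth of $g_{j+1}$ exceeds the larger of the depths of $g_j$ and $\xi$ by only a constant. All $D$ rounds therefore fit into depth $O(D)$.

For $k\le D$, take $h_t\in\mathcal M_{O(D)}$ within $\eta$ of $\operatorname{clip}(2g_k)$. All these functions are jointly Borel in $(t,x)$, since we use the same polynomials $\Psi$ for every $t$. Thus $\hat v_k=\frac12\int_{-1}^1h_t\,dt$ lies in $\mathcal M_{O(D)}$. With $e(x)=|\{t:x\in E_k(t)\}|$, we have
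$$v^--(k+1)\eta-e\le\hat v_k\le v^++(k+1)\eta+e.$$
By (B.5), $\|e\|_1\le2^{-k}\eta$. Together with (B.4), this gives
$$|\{|v-\hat v_k|>(2k+2)\eta\}|\le3\cdot2^{-k}.\tag{B.6}$$

*Step 4: Hölder functions and merging.* For general $v$, put $\delta=k/(DK)$. The function
$$v_\delta(x)=\min_y\{v(y)+\delta^{\theta-1}|x-y|_\infty\}$$
is $\delta^{\theta-1}$-Lipschitz and within $\delta^\theta$ of $v$. Applying (B.6) to $\delta^{1-\theta}v_\delta$ gives a member of $DK\mathcal M_{O(D)}$ that is within $O(\delta^\theta)$ of $v$ outside volume $3\cdot2^{-k}$. For $k=\infty$, use piecewise constants on the grid of mesh $1/K$.

Apply Lemma A.3 with $\gamma=\theta$ and $\lambda\asymp(DK)^{-\theta}$. Each clipping has the form $h\mapsto g_k+\lambda_k\operatorname{clip}((h-g_k)/\lambda_k)$. Lemma A.1(3) implements it with error $\lambda/D$ and additional depth $O(\log(2D))$, and the result stays in a fixed $\operatorname{poly}(D)$ multiple of the formula class. There are $O(\log(2D))$ clippings, each nonexpansive in $h$. The total added error is $O(\lambda)$, and the depth remains $O(D)$. ∎

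### B.2 Proof of Proposition 4.2

For $m=0$, use Proposition 4.1 and Markov's inequality. Let $m\ge1$. Put $v_i=\partial_i^mu$, and let $\hat v_i$ be given by Proposition 4.1. A subscript $i$ on a univariate operator means that it acts on coordinate $i$. Write $\mathcal Ig(x)=\int_0^xg$.

*Step 1: A generator, for $k\le D$.* With $n_j=K2^j$, use the nested partitions whose nodes are $2(l/n_j)^2$ and $1-2(l/n_j)^2$ for $0\le l\le n_j/2$. Their mesh is at most $2/n_j$.

If $m=1$, let $\mathcal G=\mathcal A$. If $m\ge2$, let $\mathcal G=K^{-2}\sum_i\mathcal L_i$, where $\mathcal Lg=-(x(1-x)g')'$ is the Legendre operator. The semigroup $e^{-t\mathcal L}$ is Markov and symmetric for Lebesgue measure (Bakry et al., 2014, Section 2.7.4). In both cases, $\mathcal G=\sum_i\mathcal G_i$, the function $u$ lies in its domain, and $e^{-t\mathcal G}$ is a product Markov operator that contracts every $L_p$.

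We claim that
$$\langle\mathcal Ag,g\rangle\le3\langle\mathcal Gg,g\rangle.\tag{B.7}$$
Only $m\ge2$ needs proof. On an interval $[y,z]$ where $g$ has mean $\bar g$, the Cauchy–Schwarz inequality gives
$$\int_y^z|g-\bar g|^2\le\frac12\int_y^z(x-y)(z-x)g'(x)^2\,dx.$$
For a level-$j$ interval in $[0,1/2]$,
$$(x-y)(z-x)\le(\sqrt z-\sqrt y)^2x\le4n_j^{-2}x(1-x).$$
The right half is symmetric. Summing over intervals, levels, and coordinates proves (B.7).

For $M=e^{-\mathcal G/D}$, the spectral theorem now yields
$$\|(I-P)Mg\|_2^2\le\frac3{64D}\sup_{\lambda\ge0}\lambda e^{-2\lambda/D}\,\|g\|_2^2\le\frac1{64}\|g\|_2^2.\tag{B.8}$$

*Step 2: A fixed point equation.* We can write $\mathcal G_iu=\mathcal K_i'u+\mathcal K_iv_i$, where both kernels have norm $O(K^{-2})$ on every $L_p$:

- For $m=1$, where $K=2$, take $\mathcal K'=0$ and $\mathcal K=\sum_j(I-E^j)\mathcal I$. The bound follows from $|(I-E^j)\mathcal Ig|\le2n_j^{-1}E^j|g|$.
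- For $m\ge2$, take $\mathcal K'=K^{-2}\mathcal L\Pi$ and $\mathcal K=K^{-2}\mathcal L(I-\Pi)\mathcal I^m$. Here $\Pi$ is the orthogonal projection onto polynomials of degree less than $m$.

Put $M'=\int_0^1e^{-t\mathcal G/D}dt$, so that $u=Mu+D^{-1}M'\mathcal Gu$. Define
$$T=M+\frac1D\sum_iM'\mathcal K_i',\qquad h=\frac1D\sum_iM'\mathcal K_i\hat v_i,\qquad e=u-Tu-h.$$
Then $h$ is cheap, $\|e\|_\infty\le2^{O(D)}$, and
$$\|e\|_{2k}\le\varepsilon_0:=CK^{-2}\big(k/(DK)\big)^\theta.$$
For large $C_*$, the operator $T-M$ has norm at most $1/(8k)$ on every $L_p$. By (B.8), $(I-P)T$ has norm at most $1/4$ on $L_2$.

*Step 3: Iteration.* We maintain a decomposition $u-g_j=y_j+r_j$, starting from $g_0=y_0=0$ and $r_0=u$. Apply Lemma A.2 to $Tr_j$ to obtain $\xi_j$ with
$$\|Tr_j-\xi_j\|_2\le\tfrac14\|r_j\|_2+4^{-D}\varepsilon_0,$$
and set $g_{j+1}=Tg_j+h+\xi_j$. We run two phases:
$$\begin{aligned}
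&\text{first }j_0=O(D)\text{ steps:}&& y_{j+1}=0,&& r_{j+1}=Tr_j-\xi_j+e;\\
&\text{next }k\text{ steps:}&& y_{j+1}=Ty_j+e,&& r_{j+1}=Tr_j-\xi_j.
\end{aligned}$$
Throughout, $\|r_{j+1}\|_\infty\le3\|r_j\|_\infty+\|e\|_\infty$. All $r_j$ are therefore bounded by $2^{O(D)}$, which justifies the use of Lemma A.2. Since $T$ maps $\mathcal M_d$ into $2\mathcal M_{d+2}$, the final function $g$ is cheap.

Choose $j_0$ with $4^{-j_0}\|u\|_2\le\varepsilon_0$. The first phase then ends with $\|r\|_2\le3\varepsilon_0$, and the second with
$$\|r\|_2\le5\cdot4^{-k}\varepsilon_0,\qquad\|y\|_{2k}\le2k\varepsilon_0.$$
By Markov's inequality, $|u-g|\le9k\varepsilon_0$ outside volume $4^{-k}+16^{-k}\le2^{-k}$. The choice of $K$ gives $k\varepsilon_0\asymp\Gamma_kK^{-s}$.

*Step 4: The case $k=\infty$.* Let $I_K$ be piecewise linear interpolation at the nodes $l/K$. For $m=1$, put $Q=I_K$. For $m\ge2$, put $Q=I_K+(I-I_K)\Pi$, where $\Pi$ now denotes Lagrange interpolation at $m$ fixed nodes.

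Since $\|g-I_Kg\|_\infty\le K^{-2}\|g''\|_\infty$, the uniform operator norm of $Q$ is at most $1+1/D$. The operator $Q$ reproduces polynomials of degree less than $m$. Hence $g-Qg=\mathcal Kg^{(m)}$ with $\mathcal K=(I-Q)\mathcal I^m$, whose norm is $O(K^{-2})$. Telescoping gives
$$u=Q_1\cdots Q_Du+\sum_iQ_1\cdots Q_{i-1}\mathcal K_iv_i.$$

In the first term, replace $u$ by a table that agrees with it at the at most $(K+1+m)^D$ nodes. In the sum, replace $v_i$ by $\hat v_i$. The result is cheap by Lemma A.1(2). Its uniform error is $O(DK^{-2-\theta})=O(\Gamma_\infty K^{-s})$. ∎

### B.3 Proof of Proposition 4.3

Put $K=K_k$ and $\gamma=\Gamma_kK^{-s}\ge1/\operatorname{poly}(D)$. Let $J$ be the largest power of two with $C_1JK\le\nu_{N,L}$, where $C_1$ is chosen large in Step 4. Taking $C_0$ large ensures $J\ge1$. Then $\gamma J^{-s}\asymp\Gamma_k\epsilon_{N,L}$.

*Step 1: Taylor remainders.* Apply (N1) to each $\partial^\alpha f$, with smoothness $s-|\alpha|_1$, and clip the results. This gives small networks $\varphi_\alpha$ with values in $[-1,1]$ and error at most $\operatorname{poly}(D)J^{|\alpha|_1-s}$. For $\beta\in\{0,\dots,J-1\}^D$, define
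$$q_\beta(x)=\sum_{|\alpha|_1\le m}\frac{\varphi_\alpha(\beta/J)}{\alpha!}(x-\beta/J)^\alpha,\qquad
u_\beta(z)=J^s(f-q_\beta)\Big(\frac{\beta+z}J\Big).$$
Taylor's theorem gives $u_\beta\in\mathcal U$. Proposition 4.2 supplies approximants $g_\beta\in W\mathcal M_d$, with common $W$, $d$, and $R$.

*Step 2: Sampling formulas.* Choose an integer $b=O(D)$, $b\ge2D$, so large that each $u_\beta$ varies by at most $\gamma$ on cubes of side $2^{-b}$. By averaging, there is an offset $\omega_\beta\in[0,1]^D$ such that at most a fraction $2^{-k}$ of the points
$$2^{-b}(l+\omega_\beta),\qquad l\in\{0,\dots,2^b-1\}^D,$$
lie in the exceptional set of Proposition 4.2.

Hoeffding's inequality and a union bound give $S_0=2^{O(D)}$ formulas $F_{\beta,\sigma}$ whose average, multiplied by $W$, is within $\gamma$ of $g_\beta$ at all these points. Write $\beta$ and $l$ for the cell and subcell of $x$. Then
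$$q_\beta(x)+\frac{W}{J^sS_0}\sum_{\sigma=1}^{S_0}F_{\beta,\sigma}(l)\tag{B.9}$$
approximates $f(x)$ within $O(\gamma J^{-s})$ outside volume $2^{-k}$, and everywhere if $k=\infty$.

*Step 3: Localization and lookups.* Use (N3) with $J'=2^bJ$ and $\delta=J'^{-\max\{2,\lceil s\rceil\}}$. The required factorization exists because $J'$ is a power of two and $4J'\le\nu_{N,L}^D\le(N^2L)^2$ for large $C_1$. The strips have total volume at most $D2^{-b}\le2^{-D}$.

Off the strips, $\beta_i/J=2^bS(2^{-b}S(x_i))$ and $l_i=J'S(x_i)-2^b\beta_i$. By (N2) and (N5), a small network evaluates $q_\beta(x)$ within $\gamma J^{-s}$. Here $(1+\varphi_\alpha)/2$ serves as an additional variable in the monomial.

Each leaf of a formula has the form $\psi_\beta(\sum_i\pi_{\beta,i}(l_i))$, where the sum is a mixed-radix index in $\{0,\dots,R-1\}$. It can be computed from $(\beta,l)$ with $D\lceil\log_2R\rceil+1\le\operatorname{poly}(D)$ lookups in bit arrays of length
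$$n_0=J^D2^bR\le(CJK)^D.$$
These retrieve the bits of each $\pi_{\beta,i}(l_i)$ and then the value of $\psi_\beta$. Every array index is affine in quantities already computed.

An $(N',L')$-small network performs one lookup exactly if $N'^2L'^2\log N'\ge Cn_0$. Indeed, interpolate the values $\pm1/(2n_0)$ linearly at the points $i/n_0$. Approximate this function within $1/(4n_0)$ by (N1) with $s=D=1$, multiply by $4n_0$, and clip.

*Step 4: Sharing the budget.* There are $\Theta=S_03^d=2^{O(D)}$ leaves, and the majority trees are the same for all $\beta$. We may assume $\Theta\ge2$.

If $N\ge\Theta^2$, evaluate the leaves in parallel with $(N',L')=(\lfloor N/\Theta\rfloor,L)$. The gates $\operatorname{clip}(F_1+F_2+F_3)$ add $O(d)$ layers.

If $N<\Theta^2$, then $L\ge\Theta$ once $C_1^D\ge\Theta^8$. Evaluate the leaves in sequence with $(N',L')=(N,\lceil L/\Theta\rceil)$. Depth-first evaluation stores only the inputs, $O(d)$ bits, and one running sum.

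In both cases, $N'^2L'^2\log N'\gtrsim(C_1JK)^D/\Theta^2$, which exceeds $Cn_0$ for large $C_1$. An $(N,L)$-small network thus computes (B.9) within $\gamma J^{-s}$ off the strips. This proves the claim for finite $k$.

For $k=\infty$, apply (N4). If $b=O(D)$ was chosen large enough, then $\omega_f(D\delta)\le D(D\delta)^{\min\{s,1\}}\le\gamma J^{-s}$. ∎

### B.4 Proof of Proposition 4.4

We construct periodic functions. Put $r=\lceil C_2(D/p)\log(eD/p)\rceil$ for a large constant $C_2$, and distinguish three cases:

- **(a)** If $s\le1$, set $\tau=p$.
- **(b)** If $s>1$ and $p\ge2\log r$, set $\tau=p/(2\log r)$.
- **(c)** Otherwise $p_*\asymp1$, so it suffices to treat $p=1$. Set $p=\tau=1$.

In each case, $1\le\tau\le p$ and $\tau\asymp p_*$.

*Step 1: The bump.* Let $h=\sqrt\tau$ if $m\ge2$ and $h=1$ otherwise, so that $h\le K$. Define
$$\varphi(y)=h\sqrt{h^2+K^2\sin^2\pi y}-h^2,\qquad\rho(x)=\sum_i\varphi(x_i).$$
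With $u=K|\sin\pi y|$, direct calculation gives
$$u-1\le\varphi\le\frac{u^2}2,\qquad|\varphi'|\le\pi K\min\{h,u\},\qquad|\varphi^{(j)}|\lesssim h^2\Big(\frac Kh\Big)^j\quad(1\le j\le m+1).\tag{B.10}$$
In particular, $|\nabla\rho|_1\le\pi K(D+\rho)$.

Let $F(t)=|\{\rho\le t\}|$. The first two inequalities in (B.10) imply
$$F(2D)\ge K^{-D},\qquad F(t)\le e^{t/4}\Big(\int_0^1e^{-\varphi/4}\Big)^D\le e^{t/4}(6/K)^D.$$
Choose $t$ to maximize $e^{-t/2}F(t)$, and put $V=F(t)$. Then
$$t\le12D,\qquad V\le(121/K)^D,\qquad F(t+z)\le e^{z/2}V\quad(z\ge0).\tag{B.11}$$

Fix a smooth $\chi$ with values in $[0,1]$ that equals one on $(-\infty,1/2]$ and zero on $[1,\infty)$. Define the bump and its envelope by
$$w=\chi\big((\rho-t)/p\big)\,e^{(t-\rho)/\tau},\qquad\hat w=\mathbf 1_{\{\rho\le t+p\}}\,e^{(t-\rho)/\tau}.$$
In case (c), omit both cutoffs. By (B.11), $\int\min\{1,w\}\le2e^pV$ in all cases.

*Step 2: Random centers.* Draw $n_1=\lfloor e^{-2p}/(16V)\rfloor$ independent uniform centers $z_j$. Since $K$ is large, $n_1V\ge e^{-2p}/32$. Write $w_j=w(\cdot-z_j)$, define $\rho_j$ and $\hat w_j$ likewise, and set
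$$G_j=\Big\{\rho_j\le t,\ \sum_{j'\ne j}w_{j'}\le\tfrac14\Big\}.$$
These sets are disjoint, since $w_j\ge1$ on $G_j$. We have $|G_j|\le V$, and Markov's inequality gives $\mathbb E|G_j|\ge V/2$.

In case (b), delete the index $j$ if some point satisfies $\rho_j\le t+p$ and also $\rho_{j'}\le t+p$ for at least $r$ other indices. By the gradient bound, these inequalities then hold with $t+2p$ on a cube of side $cp/(DK)$. Therefore
$$\Pr(j\text{ is deleted})\le\Big(\frac{DK}{cp}\Big)^DF(t+2p)\big(n_1F(t+2p)\big)^r\le\Big(\frac{CD}p\Big)^De^{-pr}\le\frac14.$$

In every case, we can thus fix the centers so that the union $G$ of the retained sets has volume at least $n_1V/4\ge e^{-7p}$. In case (b), each point lies in at most $r$ retained supports.

*Step 3: Smoothness.* Put $\Lambda=hK/\tau$ and $\Lambda'=DK/\tau\ge K$. We have $|\nabla\rho|_1\lesssim DK$ on the support of $w$. In case (c), this holds everywhere because $h=1$. Since $\rho$ is a sum of univariate functions, the chain rule and (B.10) give, for $|\alpha|_1\le m$,
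$$|\partial^\alpha w|\lesssim\Lambda^{|\alpha|_1}\hat w,\qquad|\nabla\partial^\alpha w|_1\lesssim\Lambda^{|\alpha|_1}\Lambda'\hat w.\tag{B.12}$$
Indeed, the last derivative either falls on the outer function and contributes $|\nabla\rho|_1/\tau$, or it falls on one of at most $m$ univariate factors and contributes $K/h$.

Let $\Psi(z)=z/(1+z)$. For a set $S$ of retained indices, define
$$f_S=\Psi\Big(\max_{j\in S}w_j\Big)\ \text{ in case (a)},\qquad f_S=\Psi\Big(\sum_{j\in S}w_j\Big)\ \text{ otherwise},$$
with $f_\emptyset=0$. In case (a), $\hat w_j\le1+w_j$. In the other cases, $\sum_S\hat w_j\le1+\sum_Sw_j$, where case (b) uses $re^{-p/(2\tau)}=1$.

Since $|\Psi^{(j)}(z)|\lesssim(1+z)^{-j}$, the bounds (B.12) hold for $f_S$ with $\hat w$ replaced by $1$, almost everywhere in case (a). Interpolating between them gives
$$[\partial^\alpha f_S]_\theta\lesssim\Lambda^m\Lambda'^{\,\theta}=K^s/\Gamma_\tau\qquad(|\alpha|_1=m).$$
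Hence $Hf_S\in\mathcal H$ for $H=c\min\{1,\Gamma_\tau K^{-s}\}$.

*Step 4: Separation.* On $G_j$, we have $f_S\ge1/2$ if $j\in S$ and $f_S\le1/5$ otherwise. For fixed $S$ and uniformly random $S'$, Hoeffding's inequality gives
$$\Pr\Big(\sum_{j\in S\triangle S'}|G_j|\le|G|/4\Big)\le e^{-|G|/(8V)}.$$
Greedy selection yields at least $e^{|G|/(8V)}\ge\exp((K/C)^D)$ separated functions. ∎

## Appendix C. Proofs of the Main Results

### C.1 Proof of Theorem 3.1

Apply Lemma A.3, with $\gamma=a+\theta$ and $\lambda\asymp D^{-\theta}\epsilon_{N,L}$, to the networks of Proposition 4.3. This uses $O(\log(2D))$ small networks and clippings, so the result is small by (N5). ∎

### C.2 Proof of Theorem 3.2

A network in $\mathcal F(N,L,B)$, $B\ge1$, has at most $3DN^2L$ parameters. By induction over the layers, changing each parameter by at most $\eta$ changes the output on the cube by at most $(L+1)((N+D)B)^{L+1}\eta$. The uniform covering numbers therefore satisfy, for $\delta\le1$,
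$$\log\mathcal N\big(\delta,\mathcal F(N,L,N^b)\big)\lesssim(1+b)D^2\nu_{N,L}^D+DN^2L\log(1/\delta).\tag{C.1}$$

By monotonicity of the norms, we may assume $p\le D$. Apply Proposition 4.4 with $K=C_3\nu_{N,L}$. The pairwise $L_p$ distances in the packing exceed $5\delta$ for some $\delta\asymp H$, and its log cardinality is at least $(C_3/C)^D\nu_{N,L}^D$.

Since $\log\nu_{N,L}\lesssim L\log N$, the bound (C.1) is at most $C(1+b)D^2\nu_{N,L}^D\log C_3$. This is smaller than the log cardinality for large $C_3=C_3(s,b)$. If every member of the packing were within $\delta$ of a network, two members would share a covering ball and be within $4\delta$ of each other. This contradiction proves the theorem. ∎

### C.3 Proof of Theorem 3.3

For least squares over a class $\mathcal G$ bounded by one, with $\|f_0\|_\infty\le1$, Lemma 4 of Schmidt-Hieber (2020) gives, with an absolute constant,
$$\mathbb E\|\hat f_n-f_0\|_{L_2(\mu)}^2\lesssim\inf_{g\in\mathcal G}\|g-f_0\|_{L_2(\mu)}^2+\frac{1+\log\mathcal N(1/n,\mathcal G)}n.$$
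For $\mu\in\mathcal P_p$, we have $\|\cdot\|_{L_2(\mu)}\le e^{1/2}\|\cdot\|_{2p}$. Theorem 3.1 therefore bounds the first term by $C\Gamma_p^2r_n^2$.

For the second term, note that $\log n\lesssim D+L\log N$ and $\nu_{N,L}^D\le2^{-D}nr_n^2$. By (C.1), it is at most
$$\operatorname{poly}(D)\,2^{-D}r_n^2\lesssim D^{-2}r_n^2\le\Gamma_p^2r_n^2.$$

For the converse, apply Proposition 4.4 with $K=C_4n^{1/(2s+D)}$. If $p\ge7$, use the parameter $\min\{p/7,D\}$ and let $\mu$ be uniform on $G$. If $p<7$, use the parameter $1$ and let $\mu$ be uniform on the cube. In both cases, $\mu\in\mathcal P_p$, $H\asymp\min\{1,\Gamma_{p_*}r_n\}$, and the functions are $cH$-separated in $L_2(\mu)$.

The pairwise Kullback–Leibler divergences are at most $nH^2/2\lesssim D^{2a}nr_n^2$. The log cardinality is at least $(C_4/C)^Dnr_n^2$. For large $C_4$, Fano's inequality gives risk at least $c'H^2$. ∎
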